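# Multipliers and KKT Residuals of the Splitting Augmented Lagrangian Method with Unbounded Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the splitting augmented Lagrangian method (SALM) for low multilinear-rank tensor recovery. Yang, Huang and Li proved that its primal iterates converge when the penalties $\beta_k$ are nondecreasing and $\sum_k1/\beta_k=\infty$. We show that the multipliers can have nonoptimal accumulation points under these hypotheses. Under one mild additional condition on the local growth of $\beta_k$, we prove that the KKT residual vanishes and the multipliers approach the dual solution set. This holds for every two-block convex problem with a nonempty bounded multiplier set. We also determine the worst-case order of the last-iterate KKT residual. For general convex problems and regularly growing penalties, it is $(\beta_k\beta_{\lceil\sqrt k\rceil}/k)^{1/2}$. Hence the critical exponent for $\beta_k=k^\nu$ is $2/3$, while the classical argument stops at $1/2$. If the second block is Lipschitz, as in tensor recovery, the order is $k^{-1/2}+k^{\nu-1}$ for $0\le\nu<1$. Explicit examples show that both orders are attained.

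**Keywords:** Tensor recovery; augmented Lagrangian method; unbounded penalty; Lagrange multiplier; nonergodic convergence rate

**AMS subject classifications:** 90C25, 65K05, 49M27

## 1 Introduction

Multi-way data, such as color images and videos, are naturally stored as tensors, and their unfoldings often have nearly low rank [1]. Following Liu *et al.* [2] and Gandy *et al.* [3], one can recover such a tensor from linear measurements through the convex model

$$\min_{\mathcal X}\ \sum_{i=1}^N\|X_{(i)}\|_*\quad\text{s.t.}\quad\mathscr A(\mathcal X)=\mathbf b. \tag{1}$$

Yang, Huang and Li [4] solved (1) by SALM, an alternating direction method of multipliers (ADMM) whose penalty $\beta_k$ may tend to infinity. Their main theorem states that the primal iterates converge to a solution if $\{\beta_k\}$ is nondecreasing and $\sum_k1/\beta_k=\infty$. It gives no rate and makes no assertion about the multipliers. In particular, it does not guarantee that a stopping test based on the KKT conditions is ever met.

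The multipliers are well understood when the penalties are bounded. He *et al.* [5] and Lorenz and Tran-Dinh [6] proved convergence under summable changes of the penalty. For a fixed penalty, He and Yuan [7] obtained the last-iterate residual bound $O(k^{-1/2})$. This order cannot be improved; see Davis and Yin [8] and Chen *et al.* [9].

Less is known for unbounded penalties. The condition $\sum_k1/\beta_k=\infty$ appears in the work of Lin *et al.* [10] on robust principal component analysis. Lin, Liu and Li [11] used it for a linearized parallel method, and noted in their Remark 1 that their theorem does not give convergence of the multipliers. Aybat and Iyengar [12] obtained conclusions on the multipliers for stable principal component pursuit, under the stronger condition $\sum_k1/\beta_k^2=\infty$. For $\beta_k=k^\nu$ this means $\nu\le1/2$, which is also the range reached by the argument of [7] (see Remark 4.1). Rates with growing penalties are available for methods modified by momentum [13, 14] or smoothing [15].

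In this paper we leave the algorithm unchanged and prove the following results, which to our knowledge are new.

1. Suppose, in addition to the hypotheses of [4], that $\beta_{k+\lceil k^\mu\rceil}/\beta_k$ is bounded for some $\mu>1/2$. Then the KKT residual tends to zero and the multipliers approach the dual solution set (Theorem 5.1). The nuclear norms may be replaced by any closed convex functions for which this set is nonempty and bounded.
2. We find the worst-case order of the KKT residual, both with and without a Lipschitz block (Theorem 5.2, Proposition 6.1 and Corollary 6.1).
3. The additional condition cannot be dropped, even for (1). Moreover, no unbounded penalty sequence allowed in [4] makes the multipliers converge to a single point on all problems with a Lipschitz block (Propositions 6.2 and 6.3).

Section 2 fixes notation. Section 3 puts (1) in a general two-block form, and Section 4 describes the method and its basic inequalities. Section 5 contains the convergence results, Section 6 the worst-case examples, and Section 7 some closing remarks.

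## 2 Notation and Preliminaries

Let $\mathcal T=\mathbb R^{n_1\times\cdots\times n_N}$, with the Frobenius inner product. The mode-$i$ unfolding of $\mathcal X\in\mathcal T$ is $X_{(i)}$, and $\|\cdot\|_*$ is the nuclear norm. The letter $H$ denotes a Euclidean space. For a closed proper convex function $F$ on $H$, we write $\partial F$, $F^*$ and $\operatorname{prox}_F$ for its subdifferential, conjugate and proximal map [16].

For any sequence we put $\Delta z_k=z_k-z_{k-1}$. The letter $C$ denotes a positive constant that may change from line to line. It is absolute unless a dependence is stated, and it never depends on the dimension. We write $A\asymp B$ if $A\le CB$ and $B\le CA$.

We need the following estimate for the proximal point method. The case $v=0$ is due to Güler [17], and the analogue for gradient flows is in [18, Section 4.3].

**Lemma 2.1.** *For $i<k\le l$, let $\gamma_k>0$, $z_k=\operatorname{prox}_{\gamma_kF}(z_{k-1})$ and $v_k=-\Delta z_k/\gamma_k\in\partial F(z_k)$. Put $T=\gamma_{i+1}+\dots+\gamma_l$. Then, whenever $v\in\partial F(z)$,*

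$$\|v_l\|^2\le\|v\|^2+\|z_i-z\|^2/T^2.$$

**Proof.** Monotonicity of $\partial F$ gives $\|v_k\|^2\le\langle v_k,v_{k-1}\rangle$, so $\|v_k\|$ is nonincreasing. Convexity gives $F(z_k)-F(z_{k-1})\le-\gamma_k\|v_k\|^2$ and

$$2\gamma_k(F(z_k)-F(z))\le\|z_{k-1}-z\|^2-\|z_k-z\|^2-\gamma_k^2\|v_k\|^2.$$

Multiply the first inequality by $2(\gamma_{i+1}+\dots+\gamma_{k-1})$ for $k>i+1$, and sum both over $k$. This yields

$$2T(F(z_l)-F(z))+\|z_l-z\|^2+T^2\|v_l\|^2\le\|z_i-z\|^2.$$

Since $F(z_l)-F(z)\ge\langle v,z_l-z\rangle$, the first two terms add up to at least $-T^2\|v\|^2$. $\Box$

## 3 The Tensor Recovery Problem in Two-Block Form

We study the problem

$$\min_{x,y\in H}\ f(x)+g(y)\quad\text{s.t.}\quad x=y, \tag{2}$$

where $f$ and $g$ are closed, proper and convex. A constraint $Ax+By=b$ with injective $A$ and $B$ reduces to this form by a change of variables.

A pair $(y^*,u^*)$ is a *KKT point* if $-u^*\in\partial f(y^*)$ and $u^*\in\partial g(y^*)$. We assume throughout that one exists. The KKT points then form a product $Y^*\times U^*$, where $Y^*$ is the set of minimizers of $F=f+g$ and $U^*$ is the set of optimal multipliers.

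For problem (1), let $\mathcal B=\{\mathcal X:\mathscr A(\mathcal X)=\mathbf b\}\ne\emptyset$ and $H=\mathcal T^N$. Let $f$ be the indicator function of $\{(\mathcal X,\dots,\mathcal X):\mathcal X\in\mathcal B\}$, and let

$$g(\mathcal Y_1,\dots,\mathcal Y_N)=\sum_{i=1}^N\|Y_{i,(i)}\|_*.$$

This $g$ is coercive and Lipschitz with constant $(\sum_in_i)^{1/2}$. Hence KKT points exist and $U^*$ is bounded.

## 4 The Splitting Augmented Lagrangian Method

Let $0<\beta_1\le\beta_2\le\cdots$, and put $\gamma_k=1/\beta_k$, $\gamma_0=\gamma_1$ and $\rho_k=\beta_{k+1}/\beta_k$.

> **Algorithm 1 (SALM).** Given $y_0$ and $u_0\in\partial g(y_0)$, compute for $k=1,2,\dots$
>
> 1. $x_k=\operatorname{prox}_{\gamma_kf}(y_{k-1}-\gamma_ku_{k-1})$;
> 2. $y_k=\operatorname{prox}_{\gamma_kg}(x_k+\gamma_ku_{k-1})$;
> 3. $u_k=u_{k-1}+\beta_k(x_k-y_k)$.

For problem (1) this is Algorithm 2 of [4], with $u=-(\Lambda_1,\dots,\Lambda_N)$. The requirement $u_0\in\partial g(y_0)$ is met after one iteration from any starting point.

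Define $s_k=\beta_k(y_{k-1}-x_k)-u_{k-1}$. The *dual residual* is $a_k=s_k+u_k$, and the *primal residual* is $r_k=x_k-y_k$. The iterates are characterized by

$$s_k\in\partial f(x_k),\qquad u_k\in\partial g(y_k),\qquad\Delta y_k=-\gamma_ka_k,\qquad\Delta u_k=\beta_kr_k. \tag{3}$$

We measure the violation of the KKT conditions by

$$R_k=\big(\|a_k\|^2+\beta_k^2\|r_k\|^2\big)^{1/2}.$$

Thus $\|a_k\|\le R_k$ and $\|r_k\|\le R_k/\beta_k$. For a fixed KKT point, let

$$E_k=\|y_k-y^*\|^2+\gamma_k^2\|u_k-u^*\|^2,\qquad D=\sqrt{E_0}.$$

We may translate the variables by $y^*$, add $\langle u^*,\cdot\rangle$ to $f$, subtract it from $g$, and add constants. This leaves $a_k$, $r_k$ and $E_k$ unchanged. In the lemmas and proofs of Sections 4 and 5 we therefore assume

$$y^*=u^*=0,\qquad f\ge f(0)=0,\qquad g\ge g(0)=0. \tag{4}$$

Then $f^*$ and $g^*$ are also nonnegative and vanish at $0$. Finally, put

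$$w_k=y_{k-1}-x_k=\gamma_ka_k-r_k,\qquad\ell_k=f(x_k)+g(y_k)+\langle u_k,r_k\rangle.$$

The next lemma collects variable-penalty forms of familiar inequalities. Part (ii) is the one used in [4, 10, 12]. Part (iii) goes back to [7], and estimates like (iv) are common for nonconvex ADMM [19].

**Lemma 4.1.** *For $k\ge1$, and for $k\ge2$ in (iv), the following hold.*

(i) $\langle a_k,r_k\rangle\le0$ *and* $\gamma_kR_k\le\|w_k\|\le\sqrt2\,\gamma_kR_k$.

(ii) $E_k+\gamma_k^2R_k^2+2\gamma_k(f(x_k)+g(y_k))+(\gamma_{k-1}^2-\gamma_k^2)\|u_{k-1}\|^2\le E_{k-1}$.

(iii) $\|w_{k+1}\|^2+\frac12\|\Delta w_{k+1}\|^2\le\|w_k\|^2$.

(iv) $\Delta\ell_k\le-\beta_k\|w_k\|^2-\langle w_k,\Delta u_k+\rho_{k-1}\Delta u_{k-1}\rangle$.

**Proof.** (i) By monotonicity of $\partial g$, we have $\langle a_k,r_k\rangle=-\langle\Delta y_k,\Delta u_k\rangle\le0$. Now expand $\|w_k\|^2$.

(ii) By (3), (4) and (i),

$$f(x_k)+g(y_k)\le\langle s_k,x_k\rangle+\langle u_k,y_k\rangle\le\langle a_k,y_k\rangle-\langle r_k,u_k\rangle.$$

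Multiply by $2\gamma_k$ and use $2\langle\Delta z_k,z_k\rangle=\Delta\|z_k\|^2+\|\Delta z_k\|^2$ for $z=y$ and $z=u$.

(iii) We have $\Delta s_{k+1}=\beta_{k+1}w_{k+1}-a_k$ and $\Delta x_{k+1}=-w_{k+1}-r_k$. Monotonicity of $\partial f$ gives $\langle w_{k+1}-\gamma_{k+1}a_k,w_{k+1}+r_k\rangle\le0$. With $e=w_{k+1}-\gamma_{k+1}a_k+r_k$, this is the first inequality in

$$\|w_{k+1}\|^2+\|e\|^2\le\gamma_{k+1}^2\|a_k\|^2+\|r_k\|^2\le\|w_k\|^2-(\gamma_k-\gamma_{k+1})^2\|a_k\|^2.$$

The second follows from (i). It remains to note that $\Delta w_{k+1}=e-(\gamma_k-\gamma_{k+1})a_k$.

(iv) The subgradient inequalities at $x_k$ and $y_k$ give $\Delta\ell_k\le\langle a_k,\Delta x_k\rangle+\langle\Delta u_k,r_{k-1}\rangle$. Substitute $\Delta x_k=-w_k-r_{k-1}$ and $a_k=\beta_kw_k+\Delta u_k$. $\Box$

**Remark 4.1.** Parts (i)–(iii) give $K\|w_K\|^2\le2D^2$, and so $R_K\le\sqrt2\,D\beta_K/\sqrt K$. This is the classical estimate. It is of no use when $\beta_K$ grows faster than $\sqrt K$.

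## 5 Convergence Results

We use three conditions on the nondecreasing sequence $\{\beta_k\}$.

- **(A1)** $\sum_k1/\beta_k=\infty$.
- **(A2)** There are $\mu\in(1/2,1]$ and $\kappa\ge1$ such that $\beta_{k+\lceil k^\mu\rceil}\le\kappa\beta_k$ for all $k$.
- **(A3)** The ratios $\rho_k$ are nonincreasing and $\rho_k\le1+1/k$.

Condition (A1) is the hypothesis of [4]. Condition (A3) holds for $\beta_k=\beta k^\nu$ with $0\le\nu\le1$. It implies $\beta_l/\beta_k\le l/k$ for $l\ge k$, and hence (A1) and (A2) with $\mu=1$, $\kappa=2$. Conditions (A1) and (A2) also allow $k\log(k+1)$ and staircases such as $5^{\lfloor\log_5k\rfloor}$.

### 5.1 Convergence of the multipliers

In the next three lemmas we fix $K$ and a number $M\ge\max_{0\le k\le K}\|u_k\|$. We replace $g$ by

$$g_M(y)=\inf_z\{g(z)+M\|y-z\|\}.$$

This function is convex and $M$-Lipschitz, it satisfies (4), and every $u\in\partial g(y)$ with $\|u\|\le M$ belongs to $\partial g_M(y)$. By (3), the first $K$ iterates do not change. So we may assume in these lemmas that $g$ is $M$-Lipschitz.

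For $1\le k\le K$ we then have $\|r_k\|\le2M\gamma_k$ and $\ell_k\ge F(x_k)-2M\|r_k\|$. Together with the subgradient inequalities, this gives

$$\langle v,x_k-z\rangle-2M\|r_k\|\le\ell_k-F(z)\le\langle a_k,x_k-z\rangle\qquad\text{whenever }v\in\partial F(z). \tag{5}$$

We first compare SALM with the proximal point method for $F$.

**Lemma 5.1.** *If $z_k=\operatorname{prox}_{\gamma_kF}(z_{k-1})$ and $1\le k\le K$, then*

$$\|y_k-z_k\|^2\le\|y_{k-1}-z_{k-1}\|^2+12M^2\gamma_k^2.$$

**Proof.** Let $e_k=y_k-z_k$. Inequality (5), with $z=z_k$ and $v=-\beta_k\Delta z_k$, gives $\langle\Delta e_k,e_k+r_k\rangle\le2M\gamma_k\|r_k\|$. Hence

$$\Delta\|e_k\|^2\le-\|\Delta e_k\|^2+2\|\Delta e_k\|\|r_k\|+4M\gamma_k\|r_k\|\le\|r_k\|^2+4M\gamma_k\|r_k\|\le12M^2\gamma_k^2.\quad\Box$$

The next lemma is a counterpart of Lemma 2.1 for SALM, on a range of indices where the penalty changes by a bounded factor.

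**Lemma 5.2.** *Let $1\le J<K$, $n=K-J$ and $\beta_K\le\kappa\beta_J$. If $v\in\partial F(z)$, then*

$$R_K\le C\Big(\|v\|+\frac{\|y_J-z\|}{n\gamma_J}+\frac M{\sqrt n}\Big),$$

*where $C$ depends only on $\kappa$.*

**Proof.** Put $Q=\gamma_J\|v\|+\|y_J-z\|/n+\gamma_JM/\sqrt n$. By Lemma 4.1(i), it suffices to show that $\|w_K\|\le CQ$.

Start the proximal point method at $z_J=z$. By Lemma 2.1, its $k$th step has length at most $\gamma_k\|v\|$. Lemma 5.1 and the bound $\|r_k\|\le2M\gamma_J$ therefore give

$$\|y_k-z\|+\|x_k-z\|\le CnQ\qquad(J\le k\le K). \tag{6}$$

Let $J\le i<l\le K$. By Lemma 4.1(iii) and the Cauchy–Schwarz inequality,

$$\sum_{i<k\le l}\|\Delta w_k\|\le\sqrt{2n}\,\|w_i\|.$$

Summation by parts then gives

$$\Big|\sum_{i<k\le l}\langle w_k,\Delta u_k+\Delta u_{k-1}\rangle\Big|\le2M(2+\sqrt{2n})\|w_i\|.$$

Moreover, $\sum_{i<k\le l}(\rho_{k-1}-1)\le\kappa$. Summing Lemma 4.1(iv), we obtain

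$$(l-i)\beta_J\|w_l\|^2\le\ell_i-\ell_l+CM\sqrt n\,\|w_i\|.$$

By (5), (6) and Lemma 4.1(i),

$$\ell_i-\ell_l\le CnQ(\beta_J\|w_i\|+\|v\|)+2M\|w_i\|.$$

Consequently,

$$(l-i)\|w_l\|^2\le CnQ(\|w_i\|+Q). \tag{7}$$

Let $\omega=\max_{J<k\le K}\frac{k-J}n\|w_k\|$, and let $l$ attain the maximum. If $l=J+1$, then (6) gives $\omega=\|y_J-x_{J+1}\|/n\le CQ$.

Otherwise take $i=J+\lfloor(l-J)/2\rfloor$. Then $i-J\ge(l-J)/3$ and $l-i\ge(l-J)/2$, so (7) gives $\omega^2\le CQ(3\omega+Q)$. In both cases $\|w_K\|\le\omega\le CQ$. $\Box$

It remains to find a point near $y_J$ at which $F$ has a small subgradient.

**Lemma 5.3.** *Let $1\le j\le J<K$ and $\beta_K\le\kappa\beta_J$, and put $T_k=\gamma_{k+1}+\dots+\gamma_K$. Then*

$$R_K^2\le C\Big[\frac{D^2}{T_j^2}+\frac{M^2}{K-J}+M^2\sum_{j<k\le J}\frac{\gamma_k^2}{T_k^2}\Big],$$

*where $C$ depends only on $\kappa$.*

**Proof.** Let $i_0=J$. Given $i_m$, let $i_{m+1}$ be the largest index $i\ge j$ with $T_i\ge2T_{i_m}$, if there is one. The construction stops at some $i_S$, and then $T_j<2T_{i_S}$.

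Put $(z^S,v^S)=(0,0)$. For $m<S$, run the proximal point method from $y_{i_{m+1}}$ with the steps $\gamma_k$, $i_{m+1}<k\le i_m$. Call its last point and subgradient $z^m$ and $v^m$. Thus $v^m\in\partial F(z^m)$ for every $m$.

Let $e_m=\|y_{i_m}-z^m\|^2/T_{i_m}^2$. Lemma 4.1(ii) gives $e_S\le4D^2/T_j^2$. For $m<S$ and $i_{m+1}<k\le i_m$ we have $T_k<2T_{i_m}$, so Lemma 5.1 gives

$$e_m\le48M^2\sum_{i_{m+1}<k\le i_m}\gamma_k^2/T_k^2.$$

The steps of the $m$th run add up to at least $T_{i_{m+1}}/2$. By Lemma 2.1,

$$\|v^m\|^2\le\|v^{m+1}\|^2+4e_{m+1}.$$

Hence $\|v^0\|^2+e_0\le4\sum_{m=0}^Se_m$. Apply Lemma 5.2 to $(z^0,v^0)$, noting that $(K-J)\gamma_J\ge T_J$. $\Box$

We can now prove the first main result. Part (i) extends [4, Theorem 5.1] to problem (2), and part (ii) is the new conclusion.

**Theorem 5.1.** *Suppose that $U^*$ is bounded, as it is for problem (1), and that (A1) holds.*

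(i) *The sequences $\{x_k\}$ and $\{y_k\}$ converge to a common point of $Y^*$.*

(ii) *If (A2) also holds, then $R_k\to0$, the sequence $\{u_k\}$ is bounded, and $\operatorname{dist}(u_k,U^*)\to0$. In particular, $\{u_k\}$ converges if the optimal multiplier is unique.*

**Proof.** By Lemma 4.1(ii), the sequences $\{y_k\}$ and $\{\gamma_ku_k\}$ are bounded, $r_k\to0$, and $\gamma_ka_k\to0$. We first establish the following claim.

*Claim.* If $0<\sigma_k\to0$, $\sigma_ka_k\to0$ and $\sigma_ku_k\to e$ along a subsequence, then $e=0$.

We may assume that $x_k,y_k\to\hat y$ along this subsequence. Multiply the inequalities $g(y)\ge\langle u_k,y-y_k\rangle$ and $f(x)\ge\langle s_k,x-x_k\rangle$ by $\sigma_k$ and pass to the limit. We obtain

$$\langle e,y-\hat y\rangle\le0\le\langle e,x-\hat y\rangle\qquad(y\in\operatorname{dom}g,\ x\in\operatorname{dom}f).$$

Taking $x=y=0$ gives $\langle e,\hat y\rangle=0$. By (4), it follows that $te\in\partial g(0)$ and $-te\in\partial f(0)$ for every $t\ge0$. Since $U^*$ is bounded, $e=0$.

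(i) Lemma 4.1(ii) shows that $E_k$ is nonincreasing for every choice of KKT point. It is therefore enough to find a KKT point for which $E_k\to0$ along a subsequence.

If $\{\beta_k\}$ is bounded, then $\{u_k\}$ is bounded and $R_k\to0$. By (3), any accumulation point of $(y_k,u_k)$ is such a KKT point.

If $\beta_k\to\infty$, the claim with $\sigma_k=\gamma_k$ gives $\gamma_ku_k\to0$. By (A1) and Lemma 4.1(ii), there is a subsequence along which $f(x_k)+g(y_k)\to0$ and $y_k\to\hat y$. Lower semicontinuity gives $\hat y\in Y^*$, so $(\hat y,0)$ has the required property.

(ii) For $K\ge2$, let $J$ be the largest integer with $J+\lceil J^\mu\rceil\le K$. Then $\beta_K\le\kappa\beta_{J+1}\le\kappa^2\beta_J$. Moreover, $T_k\ge k^\mu\gamma_k/\kappa$ for every $1\le k\le J$. With $M_K=\max_{k\le K}\|u_k\|$, Lemma 5.3 gives

$$R_K\le C\Big(\frac D{\gamma_{j+1}+\dots+\gamma_K}+M_K\,j^{1/2-\mu}\Big)\qquad(1\le j\le J), \tag{8}$$

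where $C$ depends only on $\kappa$ and $\mu$. Letting first $K\to\infty$ and then $j\to\infty$, we find that $R_K/(1+M_K)\to0$.

Suppose that $M_K\to\infty$. Along a subsequence we have $\|u_K\|=M_K$, and $u_K/M_K$ tends to a unit vector. This contradicts the claim with $\sigma_K=1/M_K$. Hence $\{u_k\}$ is bounded and $R_k\to0$. Since the graphs of $\partial f$ and $\partial g$ are closed, (3) shows that every accumulation point of $\{u_k\}$ lies in $U^*$. $\Box$

### 5.2 Convergence rates

We now estimate $R_k$ without any bound on the multipliers. The guiding analogy is the adiabatic invariant of an oscillator with slowly varying parameters [20], although the proof does not use that theory. We average the points and the subgradients at two different rates. The rates are chosen so that the leading terms of a primal inequality and a dual inequality cancel.

**Lemma 5.4.** *There are absolute constants $\delta,C>0$ with the following property. If (A3) holds and $h,K$ are integers with $4\le h\le K\le\delta h^2$, then*

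$$\sum_{k=h}^K\gamma_kR_k^2\le C\beta_hE_{h-1}.$$

**Proof.** Put $d=\sqrt{E_{h-1}}$, $\eta=3/h$ and $\Theta=d\sqrt{\eta\beta_h}$. For $k\ge h-1$ we have $\|y_k\|\le d$ and $\|u_k\|\le\beta_kd$.

*Step 1: the averaging rates.* Define

$$t_h=2,\qquad t_{k+1}=\rho_k\,\varphi(t_k),\qquad\varphi(t)=\frac{t+\eta}{1+\eta t}.$$

The function $\varphi$ is increasing, and $0\le\varphi(t)-1\le(1-\eta)(t-1)$ for $t\ge1$. If $1\le t_k\le1+h/k$, then $t_{k+1}\ge1$ and

$$\frac{k+1}h(t_{k+1}-1)\le\frac1h\Big(1+\frac1h\Big)+\Big(1+\frac1h\Big)^2\Big(1-\frac3h\Big)\le1.$$

In particular $t_{h+1}<t_h$. Since $\rho_k$ is nonincreasing, induction gives

$$1\le t_{k+1}\le t_k\le1+h/k\qquad(k\ge h). \tag{9}$$

For $k\ge h$, put

$$\lambda_k=\eta t_k,\qquad\lambda_k'=\eta/t_k,\qquad c_{k-1}=\lambda_k\gamma_k,\qquad c_{k-1}'=\lambda_k'\beta_k.$$

The recursion for $t_k$ and (9) imply

$$\frac{c_k}{c_{k-1}}=\frac{c_{k-1}'}{c_k'}=\frac{1+\lambda_k'}{1+\lambda_k},\qquad c_kc_k'=\eta^2,\qquad c_k\asymp\eta\gamma_k,\qquad c_k'\asymp\eta\beta_k. \tag{10}$$

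Let $\pi_k=\prod_{i=h}^k(1+\lambda_i)^{-1}$ and $\pi_k'=\prod_{i=h}^k(1+\lambda_i')^{-1}$. Since $\lambda_i,\lambda_i'\ge1/h$, both $\pi_k\beta_k$ and $\pi_k'\beta_k$ are nonincreasing and at most $\beta_h$.

*Step 2: the averages.* Set $\bar x,\bar y,\bar s,\bar u$ equal to zero at index $h-1$, and define

$$\Delta\bar x_k=\lambda_k(x_k-\bar x_k),\qquad\Delta\bar y_k=\lambda_k(y_k-\bar y_k),$$

$$\Delta\bar s_k=\lambda_k'(s_k-\bar s_k),\qquad\Delta\bar u_k=\lambda_k'(u_k-\bar u_k).$$

Each new average is a convex combination of the old average and the current iterate. Let $\bar r_k=\bar x_k-\bar y_k$ and $\bar a_k=\bar s_k+\bar u_k$. By (10),

$$(1+\lambda_k)\frac{\bar a_k}{c_k'}=\frac{\bar a_{k-1}}{c_{k-1}'}+\gamma_ka_k,\qquad(1+\lambda_k')\frac{\bar r_k}{c_k}=\frac{\bar r_{k-1}}{c_{k-1}}+\beta_kr_k. \tag{11}$$

By (3), we also have

$$(1+\lambda_k)(y_k-\bar y_k)=y_{k-1}-\bar y_{k-1}-\gamma_ka_k,$$

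$$(1+\lambda_k')(u_k-\bar u_k)=u_{k-1}-\bar u_{k-1}+\beta_kr_k.$$

Combining these with (11) and using induction, we get

$$y_k-\bar y_k=-\frac{\bar a_k}{c_k'}+\pi_ky_{h-1},\qquad u_k-\bar u_k=\frac{\bar r_k}{c_k}+\pi_k'u_{h-1}. \tag{12}$$

*Step 3: two potentials.* Define the finite quantities

$$\Phi_k=f(\bar x_k)+g(\bar y_k)+\langle u_k,\bar r_k\rangle,\qquad\Psi_k=f^*(\bar s_k)+g^*(\bar u_k)-\langle y_k,\bar a_k\rangle,$$

$$Z_k=\big(\|\bar r_k\|^2/c_k+\|\bar a_k\|^2/c_k'\big)^{1/2}.$$

Note that $\Phi_{h-1}=\Psi_{h-1}=0$. By the Fenchel–Young inequality,

$$\Phi_k+\Psi_k\ge\langle\bar r_k,\bar a_k\rangle+\langle\bar r_k,u_k-\bar u_k\rangle-\langle\bar a_k,y_k-\bar y_k\rangle.$$

Here $|\langle\bar r_k,\bar a_k\rangle|\le\eta Z_k^2/2$. By Step 1, both $\sqrt{c_k'}\,\pi_k\|y_{h-1}\|$ and $\sqrt{c_k}\,\pi_k'\|u_{h-1}\|$ are at most $C\Theta$. Thus (12) gives the first of the bounds

$$\Phi_k+\Psi_k\ge\tfrac12Z_k^2-C\Theta Z_k,\qquad\Psi_k\ge-d\|\bar a_k\|\ge-C\Theta\sqrt{k/h}\,Z_k. \tag{13}$$

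The second uses $f^*,g^*\ge0$ and $\beta_k\le\beta_hk/h$.

*Step 4: the cancellation.* With $\alpha=\lambda_k/(1+\lambda_k)$, convexity gives

$$f(\bar x_k)-f(\bar x_{k-1})\le\alpha\big(f(x_k)-f(\bar x_{k-1})\big)\le\langle s_k,\Delta\bar x_k\rangle.$$

The same argument applies to $g$, $f^*$ and $g^*$. Using (3), we obtain

$$\Delta\Phi_k\le\langle a_k,\Delta\bar x_k\rangle+\beta_k\langle r_k,\bar r_{k-1}\rangle,\qquad\Delta\Psi_k\le\langle r_k,\Delta\bar s_k\rangle+\gamma_k\langle a_k,\bar a_{k-1}\rangle.$$

Put $\varepsilon_k=\pi_k\langle a_k,y_{h-1}\rangle-\pi_k'\langle r_k,u_{h-1}\rangle$. By (11) and (12),

$$\begin{aligned}
\frac{\Delta\Phi_k}{\lambda_k}+\frac{\Delta\Psi_k}{\lambda_k'}
&\le\Big\langle a_k,\,x_k-\bar x_k+\frac{\bar a_{k-1}}{c_{k-1}'}\Big\rangle+\Big\langle r_k,\,s_k-\bar s_k+\frac{\bar r_{k-1}}{c_{k-1}}\Big\rangle\\
&=-\gamma_kR_k^2+2\langle a_k,r_k\rangle+\varepsilon_k+\Big\langle a_k,\frac{\lambda_k\bar a_k}{c_k'}-\bar r_k\Big\rangle+\Big\langle r_k,\frac{\lambda_k'\bar r_k}{c_k}-\bar a_k\Big\rangle.
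\end{aligned}$$

By (10), the last two terms add up to at most

$$C\sqrt{\eta\gamma_k}\,R_kZ_k\le\tfrac12\gamma_kR_k^2+C\eta Z_k^2.$$

Since $\langle a_k,r_k\rangle\le0$, multiplication by $\lambda_k$ yields

$$\Delta\Phi_k+t_k^2\Delta\Psi_k\le-\tfrac\eta2\gamma_kR_k^2+C\eta^2Z_k^2+\eta t_k\varepsilon_k. \tag{14}$$

*Step 5: summation.* Let $h\le l\le K$ and $Z=\max_{h\le k\le K}Z_k$. We have $\|\sum_{k=h}^l\gamma_ka_k\|\le2d$, and

$$\Big\|\sum_{k=h}^l\gamma_kr_k\Big\|=\Big\|\sum_{k=h}^l\gamma_k^2\Delta u_k\Big\|\le2\gamma_hd+\sum_{k=h}^{l-1}(\gamma_k^2-\gamma_{k+1}^2)\beta_kd\le4\gamma_hd.$$

The weights $t_k\pi_k\beta_k$ and $t_k\pi_k'\beta_k$ are positive, nonincreasing and at most $2\beta_h$. Abel's inequality therefore gives

$$\eta\Big|\sum_{k=h}^lt_k\varepsilon_k\Big|\le12\Theta^2.$$

The sum of the left side of (14) over $h\le k\le l$ equals

$$\Phi_l+\Psi_l+(t_l^2-1)\Psi_l+\sum_{k=h}^{l-1}(t_k^2-t_{k+1}^2)\Psi_k.$$

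By (9), the coefficients are nonnegative and $t_k^2-1\le3h/k$. Another summation by parts gives

$$(t_l^2-1)\sqrt{l/h}+\sum_{k=h}^{l-1}(t_k^2-t_{k+1}^2)\sqrt{k/h}\le3+3\sqrt h\sum_{k>h}k^{-3/2}\le9.$$

Hence (13) and (14) imply

$$\tfrac12Z_l^2+\tfrac\eta2\sum_{k=h}^l\gamma_kR_k^2\le C\Theta^2+C\Theta Z+C\eta^2KZ^2.$$

Since $\eta^2K\le9\delta$, we can choose $\delta$ so that the last term is at most $Z^2/4$. Taking $l$ with $Z_l=Z$ gives $Z\le C\Theta$. Taking $l=K$ then proves the lemma. $\Box$

**Theorem 5.2.** *Suppose that (A3) holds.*

(i) *For every problem (2) with a KKT point and every $K\ge1$,*

$$R_K\le CD\sqrt{\frac{\beta_K\,\beta_{\lceil\sqrt K\rceil}}K}. \tag{15}$$

(ii) *If $g$ is $L$-Lipschitz, as in problem (1), then*

$$R_K\le C\Big(\frac D{\gamma_{j+1}+\dots+\gamma_K}+\frac L{\sqrt j}\Big)\qquad(1\le j\le K/2).$$

*In particular, $R_K\le C(D\beta_K/K+L/\sqrt K)$ for every $K\ge1$.*

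**Proof.** (i) Let $h=\lceil\sqrt{K/\delta}\,\rceil$. If $K$ exceeds an absolute constant, then $4\le h\le K/2$. For $K/2\le k\le K$, Lemma 4.1 and (A3) give

$$\gamma_kR_k^2\ge\tfrac12\beta_k\|w_k\|^2\ge\tfrac14\beta_K\|w_K\|^2\ge\tfrac14\gamma_KR_K^2.$$

Since $\beta_h\le C\beta_{\lceil\sqrt K\rceil}$, Lemma 5.4 yields

$$R_K^2\le CE_{h-1}\,\beta_K\beta_{\lceil\sqrt K\rceil}/K, \tag{16}$$

and $E_{h-1}\le D^2$. The remaining values of $K$ are covered by $R_K\le\beta_KD$.

(ii) Use (8) with $\mu=1$, $\kappa=2$ and $M_K\le2L$. For the last assertion take $j=\lfloor K/2\rfloor$, or use $R_1\le\beta_1D$ if $K=1$. $\Box$

**Corollary 5.1.** *Under (A3), the sequences $\{x_k\}$ and $\{y_k\}$ converge to a solution even if $U^*$ is unbounded, and*

$$R_k=o\big((\beta_k\beta_{\lceil\sqrt k\rceil}/k)^{1/2}\big).$$

*For $\beta_k=\beta k^\nu$ with $0\le\nu\le1$, this gives $\|a_k\|=o(k^{3\nu/4-1/2})$ and $\|r_k\|=o(k^{-\nu/4-1/2})$. Thus $R_k\to0$ whenever $\nu\le2/3$.*

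**Proof.** By (16), it suffices to find a KKT point for which $E_k\to0$. For bounded $\{\beta_k\}$, the proof of Theorem 5.1(i) applies without change.

Otherwise put $\theta_k=1-\rho_k^{-2}$. Then $\sum_k\theta_k=\infty$ and $\theta_k\le2/k\le2\beta_1\gamma_k$. By Lemma 4.1(ii),

$$\sum_k\theta_k\big(f(x_k)+g(y_k)+\gamma_k^2\|u_k\|^2\big)<\infty.$$

Along a subsequence, the expression in parentheses tends to zero and $y_k$ tends to some $\hat y$. The KKT point $(\hat y,0)$ has the required property. $\Box$

## 6 Worst-Case Examples

Unless stated otherwise, $H=\mathbb R^2$ and $f$ is the indicator function of the first coordinate axis. We denote the first coordinate of $y_k$ by $p_k$ and the second coordinate of $u_k$ by $q_k$.

For $\tau>0$, let $V_\tau$ be the line spanned by $(1,-\tau)$. If $y_k\in V_\tau$ and $u_k\perp V_\tau$, then (3) gives

$$p_k=p_{k-1}-\gamma_k\tau q_k,\qquad q_k=q_{k-1}+\beta_k\tau p_k. \tag{17}$$

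Pairs of subspaces are the standard test problems for a fixed penalty [8, 21].

### 6.1 Sharpness of the rates

**Proposition 6.1.** *Suppose that (A3) holds. Let $K\ge6$, $h=\lceil\sqrt K\rceil$ and $\tau=1/h$. Let $g$ be the indicator function of $V_\tau$, and start from $y_0=p_0(1,-\tau)$ and $u_0=0$, where $p_0>0$. Then $D\asymp p_0$, and*

$$R_K\asymp\max_{K-h\le k\le K}\|a_k\|\asymp\max_{K-h\le k\le K}\beta_k\|r_k\|\asymp p_0\sqrt{\beta_K\beta_h/K}.$$

*Moreover, $\max_{k\le K}\|u_k\|\le Cp_0\sqrt{\beta_K\beta_h}$.*

**Proof.** Lemma 4.1(ii) gives $|p_k|\le p_0$. By (17), $|q_k|\le\tau k\beta_kp_0$, and hence

$$|p_h-p_0|\le\tau^2p_0h(h+1)/2\le3p_0/4.$$

Thus $\xi_k=(\sqrt{\beta_k}\,p_k,\sqrt{\gamma_k}\,q_k)$ satisfies $\|\xi_h\|\asymp\sqrt{\beta_h}\,p_0$. Also $\xi_{k+1}=A_k\xi_k$, where

$$A_k=\frac1{(1+\tau^2)\sqrt{\rho_k}}\begin{pmatrix}\rho_k&-\tau\\\rho_k\tau&1\end{pmatrix},\qquad\det A_k=\frac1{1+\tau^2}.$$

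For $\xi=(\xi',\xi'')$, the quadratic form

$$Q_k(\xi)=\rho_k\xi'^2+\xi''^2-h(\rho_k-1)\xi'\xi''$$

is a multiple of $\det(\xi,A_k\xi)$. Hence $Q_k(A_k\xi)=Q_k(\xi)/(1+\tau^2)$.

For $k\ge h$ we have $\frac12\|\xi\|^2\le Q_k(\xi)\le2\|\xi\|^2$. Both $Q_{k+1}/Q_k$ and $Q_k/Q_{k+1}$ are at most $1+2h(\rho_k-\rho_{k+1})$. The product of these factors is at most $e^2$, and $(1+\tau^2)^K\le e$. Therefore

$$\|\xi_k\|\asymp\sqrt{\beta_h}\,p_0\qquad(h\le k\le K).$$

Since $\|a_k\|\asymp\tau|q_k|$ and $\|r_k\|\asymp\tau|p_k|$, this proves the estimates for $R_K$ and $u_k$, and the upper bounds for both maxima.

On $K-h\le k\le K$, the penalty changes by a factor of at most $2$. Taking maxima over this range, the first equation in (17) gives $|p_k-p_K|\le2\gamma_K\max_i|q_i|$. Summing the second equation over the last $h$ steps then gives $\beta_K|p_K|\le C\max_i|q_i|$. Exchanging the roles of the two equations gives $|q_K|\le C\beta_K\max_i|p_i|$. So each maximum in the statement is at least $R_K/C$. $\Box$

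Thus (15) is sharp for every sequence satisfying (A3). If $\beta_k\beta_{\lceil\sqrt k\rceil}/k$ is unbounded, choose $K_i$ at which it exceeds $16^i$. The direct sum of the corresponding examples, with $p_0=2^{-i}$, is a single problem in $\ell^2$ whose dual residual is unbounded. This applies to $\beta_k=k^\nu$ for every $\nu\in(2/3,1]$.

**Corollary 6.1.** *Let $\beta_k=\beta k^\nu$ with $0\le\nu<1$, and let $D>0$, $0<L\le\infty$ and $K\ge6$. Consider all problems (2) and starting points for which $E_0\le D^2$ and $g$ is $L$-Lipschitz, with no restriction on $g$ if $L=\infty$. Over this class,*

$$\sup R_K\asymp\min\Big\{\beta DK^{3\nu/4-1/2},\ \ LK^{-1/2}+\beta DK^{\nu-1}\Big\},$$

*with constants depending only on $\nu$.*

**Proof.** The upper bound is Theorem 5.2.

In Proposition 6.1, let $p_0$ be a small constant times $\min\{D,L/\sqrt{\beta_K\beta_h}\}$. Then $\|u_k\|\le L$ for $k\le K$. For finite $L$, we may therefore replace $g$ by $L\operatorname{dist}(\cdot,V_\tau)$ without changing these iterates. This gives

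$$C\sup R_K\ge\min\{\beta DK^{3\nu/4-1/2},LK^{-1/2}\}.$$

Next take $H=\mathbb R$, $f(x)=\epsilon|x|$, $g=0$, $y_0=D$ and $u_0=0$, where $\epsilon=D/(2\sum_{k=1}^K\gamma_k)$. Then $R_K=\epsilon\ge(1-\nu)\beta DK^{\nu-1}/2$. The two lower bounds together prove the result. $\Box$

### 6.2 Limits of multiplier convergence

**Proposition 6.2.** *For every $\rho>1$ there are an instance of (1), a starting point, and penalties satisfying (A1) and $1\le\rho_k\le\rho$, for which $\{u_k\}$ has an accumulation point outside $U^*$.*

**Proof.** First consider the planar problem with $g=\operatorname{dist}(\cdot,V_\tau)$ and $\tau^2=(\rho-1)/2$. Start from $y_0=(1,-\tau)$ and $u_0=0$. Here $u_k=q_k(\tau,1)$ and $\|u_k\|\le1$, and (17) holds whenever $\|u_k\|<1$. In particular, $(p_k,q_k)=0$ implies $(p_{k-1},q_{k-1})=0$, so this pair never vanishes.

Suppose that, from some iteration on, the penalty is multiplied by $\rho$ at every step and $\|u_k\|<1$ throughout. Then $(\beta_kp_k,q_k)$ is multiplied at every step by

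$$\frac1{1+\tau^2}\begin{pmatrix}\rho&-\tau\\\rho\tau&1\end{pmatrix}.$$

The eigenvalues of this matrix are nonreal, because $(\rho-1)^2<4\rho\tau^2$. Their product is $\rho/(1+\tau^2)>1$, so every nonzero orbit is unbounded. This is impossible, since $q_k$ and $\beta_kp_k=\Delta q_k/\tau$ are bounded.

We can therefore alternate two finite phases. In the first, multiply the penalty by $\rho$ at each step until $\|u_k\|=1$. In the second, keep its current value $\beta$ for $\lceil\beta\rceil$ steps. Then (A1) holds, and $\|u_k\|=1$ infinitely often.

It remains to realize this run within (1). After a rotation, $g(y',y'')=|y''|$ and $f$ is the indicator function of the line $y''=\tau y'$. Take $N=2$, $n_1=n_2=3$ and $c>D$, and put

$$G(y',y'')=\operatorname{Diag}\big(c+y'/\sqrt2,\ c-y'/\sqrt2,\ y''\big),\qquad\mathcal B=\{G(t,\tau t):t\in\mathbb R\}.$$

Set $\mathcal X^k=G(x_k)$, $\mathcal Y_i^k=G(y_k)$ and $-\Lambda_i^k=\operatorname{Diag}(1,1,u_k'')$ for $i=1,2$. The first two diagonal entries of $G(y_k)$ are positive, and $\operatorname{Diag}(1,1,0)$ is normal to $\mathcal B$. Hence these matrices satisfy (3) for problem (1).

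For one choice of sign, both $-\Lambda_i^k$ equal $\operatorname{Diag}(1,1,\pm1)$ infinitely often. This matrix is not normal to $\mathcal B$, so the corresponding multiplier is not optimal. $\Box$

The last example shows that the conclusion $\operatorname{dist}(u_k,U^*)\to0$ cannot be strengthened to convergence of $\{u_k\}$, however slowly the penalty tends to infinity.

**Proposition 6.3.** *For every unbounded nondecreasing sequence satisfying (A1), there are a Lipschitz convex function $g$ on $\mathbb R^2$ and a starting point for which (2) has a KKT point and $\{u_k\}$ does not converge.*

**Proof.** For $j\ge1$, choose $k_j$ with $\beta_{k_j}\ge8\cdot4^j$. Then choose $\epsilon_j>0$ such that

$$\epsilon_{j+1}\le\epsilon_j/16,\qquad4\epsilon_j\sum_{k=1}^{k_j}\gamma_k\le4^{-j}.$$

Let $\varphi_0(p)$ and $\varphi_1(p)$ be the sums of $\epsilon_j\max\{p-4^{-j},0\}$ over even and odd $j$, respectively. Define

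$$g(y',y'')=\max\{\varphi_0(y')+y'',\ \varphi_1(y')-y''\}.$$

Then $(0,0)$ is a KKT point. Start from $y_0=(1,0)$ and any $u_0\in\partial g(y_0)$.

By (3), $q_k\in[-1,1]$, and $-\beta_k\Delta p_k$ is a convex combination of subgradients of $\varphi_0$ and $\varphi_1$ at $p_k$. Both functions have positive slopes on $(0,\infty)$. Hence $p_k$ is nonincreasing and, by (A1), eventually falls below every positive number. Considering which piece of $g$ must be active, we also obtain

$$q_k\ne(-1)^j\quad\Longrightarrow\quad(-1)^j\Delta q_k\ge\tfrac12\beta_k(-1)^j(\varphi_0-\varphi_1)(p_k). \tag{18}$$

On $I_j=[2\cdot4^{-j},4^{1-j})$ we have $(-1)^j(\varphi_0-\varphi_1)\ge\epsilon_j4^{-j}/2$. Every step ending at $p_k<4^{1-j}$ satisfies $|\Delta p_k|\le2\epsilon_j\gamma_k$.

The interval $I_j$ has length $2\cdot4^{-j}$. The step leaving it covers at most $4^{-j}/2$ of this length, and the steps with $k\le k_j$ together cover at most $4^{-j}/2$. So the consecutive indices $k>k_j$ with $p_k\in I_j$ satisfy

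$$\sum\gamma_k\ge\frac{4^{-j}}{2\epsilon_j},\qquad\text{and therefore}\qquad\sum\beta_k\ge\beta_{k_j}^2\sum\gamma_k\ge\frac{32\cdot4^j}{\epsilon_j}.$$

If $q_k\ne(-1)^j$ at all these indices, (18) would increase $(-1)^jq_k$ by at least $8$, which is impossible. Hence $q_k$ takes each of the values $1$ and $-1$ infinitely often. $\Box$

## 7 Conclusions

Under the hypotheses of [4], SALM solves the primal problem but its multipliers may fail to solve the dual problem. Condition (A2) restores dual optimality and makes the KKT residual vanish. Under (A3), the worst-case residual over general convex problems has the exact order $D(\beta_k\beta_{\lceil\sqrt k\rceil}/k)^{1/2}$. For $\beta_k=\beta k^\nu$ with $\nu<1$, the exact order with a Lipschitz block is given by Corollary 6.1.

Two questions are left open. We do not know whether the restriction $\mu>1/2$ in (A2) is necessary, since Proposition 6.2 excludes only $\mu=0$. Also, the function in Proposition 6.3 is not a sum of nuclear norms, so the multipliers might still converge to a single point for problem (1) under (A1) and (A2).
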